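# The Price of Safety in Non-convex Black-box Optimization without Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth non-convex minimization in $\mathbb R^d$ under $m$ unknown smooth constraints, when only noisy function values are observed and every measurement must be feasible. We give a log barrier method that measures inside an estimated Dikin ellipsoid. Without any constraint qualification, it finds an $\eta$-approximate scaled KKT pair $(x,\lambda)$ with $\tilde O(d^2/\eta^6)$ measurements. The best earlier bound we know of is $\tilde O(d^2/\eta^7)$ and needs a constraint qualification. If the Hessians are Lipschitz, the method finds the point $x$ alone with $\tilde O(\eta^{-5})$ measurements. We prove that both exponents, 6 and 5, are optimal, even for infinitely differentiable functions. With Lipschitz Hessians and infeasible measurements allowed, the pair costs only $\tilde O(\eta^{-5})$, so safety has a polynomial price.

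## 1 INTRODUCTION

When a machine or a controller is tuned by experiment, its cost and its safety limits are known only through noisy trials, and each trial must respect the limits. Near the boundary of the feasible set there is little room for such trials, so finite differences become very noisy. We ask how many measurements are needed when nothing is assumed about the regularity of that boundary.

**Related work.** Hinder and Ye (2018) bounded the iteration count of log barrier methods with non-convex constraints and exact derivatives. Usmanova et al. (2019) adapted this approach to noisy function values. Their main theorem states that the method s0-LBM returns an $O(\eta)$-approximate scaled KKT pair after $O(\eta^{-3})$ iterations and
$$O\left(\frac{d^3\sigma^2\ln(1/\delta)}{\eta^3\min\{\eta,\min_t\hat\alpha_t\}^4}\right)\tag{1}$$
measurements. Here $\hat\alpha_t$ is the estimated constraint margin at iteration $t$, which the theorem does not control. They derive the explicit bound $\tilde O(d^3/\eta^7)$ for one constraint whose gradient does not vanish near the boundary.

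Usmanova et al. (2020) treat non-smooth problems. Usmanova et al. (2024) obtain $\tilde O(d^2/\eta^7)$ for several smooth constraints under an extended Mangasarian–Fromovitz constraint qualification (MFCQ). Chen et al. (2026) use a condition of the same kind for learning from preferences. With noisy *gradients* as well as values, Usmanova and Levy (2025) obtain $\tilde O(\eta^{-6})$ for one constraint and $\tilde O(\eta^{-7})$ for several. Guo et al. (2023) use quadratic local approximations and exact measurements.

Several of our tools come from work on known feasible sets. Abernethy et al. (2008) sample in Dikin ellipsoids, Haeser et al. (2019) use such ellipsoids as trust regions, and Hough and Roberts (2021) build interpolation models from feasible points. Our multiplier correction and our second-order condition are modelled on those of Hinder and Ye (2018).

**Our Contributions.** We replace (1) by a bound that is explicit for any number of constraints and needs no constraint qualification (Theorem 1). We prove lower bounds that match it in $\eta$, both for the pair (Theorem 2) and, under Lipschitz Hessians, for the point alone (Theorem 3). Under MFCQ and Lipschitz Hessians, $\tilde O(\eta^{-5})$ safe measurements give an unscaled KKT pair that also satisfies a second-order condition (Corollary 1).

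| Result | Extra assumptions | Output | Upper bound | Lower bound |
|---|---|---|---|---|
| Usmanova et al. (2019) | one regular constraint | unscaled pair | $\tilde O(d^3/\eta^7)$ | |
| Usmanova et al. (2024) | MFCQ | unscaled pair | $\tilde O(d^2/\eta^7)$ | |
| Theorems 1, 2 | none | scaled pair | $\tilde O(d^2/\eta^6)$ | $\Omega(\eta^{-6})$ |
| Theorems 1, 3 | Lipschitz Hessians | scaled point | $\tilde O(d^3/\eta^5)$ | $\tilde\Omega(\eta^{-5})$ |
| Corollary 1 | MFCQ, Lipschitz Hessians | unscaled second-order pair | $\tilde O(d^3/\eta^5)$ | |

*Table 1: Numbers of safe noisy measurements. The last two rows omit a term $\tilde O(d^{9/2}/\eta^{9/2})$.*

## 2 PROBLEM STATEMENT

**Notations and definitions.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbb B$ for the closed unit ball. The notation $\tilde O$ hides polylogarithmic factors in the problem parameters, $1/\eta$ and $1/\delta$.

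**Problem formulation.** The problem is
$$\min_{x\in\mathbb R^d} f^0(x)\quad\text{subject to}\quad f^i(x)\le0,\quad i=1,\dots,m,$$
where all $f^i$ are continuous on $\mathbb R^d$ and the feasible set $D$ is compact. The *margins* are $\alpha^i(x)=-f^i(x)$ for $i\ge1$, and $\alpha(x)=\min_i\alpha^i(x)$. Let $\bar\alpha$ be the largest value of any margin on $D$, and let $\Delta\ge f^0(x_0)-\min_Df^0$.

**Assumption 1.** For known $L,M\ge1$ and $i=0,\dots,m$, the gradient $\nabla f^i$ is bounded by $L$ and is $M$-Lipschitz on $D$.

**Assumption 2.** We are given $x_0$ and $\beta>0$ with $\alpha(x_0)\ge\beta$.

The main theorem of Usmanova et al. (2019) uses $L$ only for the constraints and does not name $\beta$. Both constants exist in their setting, and, like Usmanova et al. (2024), we take them as known. The next assumption is used only where stated.

**Assumption 3.** For a known $H\ge1$, all Hessians $\nabla^2f^i$ are $H$-Lipschitz on $D$.

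**Oracle information.** One measurement at $x\in D$ returns $f^i(x)+\xi^i$ for $i=0,\dots,m$. The noise variables are independent, centred and $\sigma$-sub-Gaussian.

**Optimality criterion.** Let $\mathcal L(x,\lambda)=f^0(x)+\sum_i\lambda^if^i(x)$. Its derivatives are always taken in $x$. We use the criterion of Usmanova et al. (2019) and call $(x,\lambda)$ an *s-KKT pair* if
$$x\in D,\quad\lambda\ge0,\qquad\lambda^i\alpha^i(x)\le\eta\ \ \forall i,\qquad\|\nabla\mathcal L(x,\lambda)\|\le\eta(1+\|\lambda\|_\infty).$$
We call $x$ an *s-KKT point* if such a $\lambda$ exists.

An algorithm *safely finds* a pair or a point with $N$ measurements if, with probability at least $1-\delta$, it takes at most $N$ measurements, all in $D$, and its output is correct. The criterion tightens as $\eta$ decreases, so in the upper bounds we assume $\eta\le\min\{1,\beta,\sigma\}$.

## 3 PRELIMINARIES

### 3.1 The barrier and its local norm

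Set
$$c=10^{-7},\qquad\mu=\eta/4,\qquad b=c\eta\mu/L,\qquad\gamma=c\eta/m.$$
Our barrier is $B=f^0+\Psi$, where $\Psi(x)=\sum_{i=1}^m\psi(\alpha^i(x))$ and
$$\psi(a)=-\mu\ln a+\frac{\mu b}{a},\qquad\omega(a):=-\psi'(a)=\frac\mu a+\frac{\mu b}{a^2}.$$
Both $\psi$ and $\omega$ are decreasing, and $\omega(a/3)\le9\omega(a)$. The term $\mu b/a$ will keep all margins at least of order $\eta^2$, up to a logarithm.

For a strictly feasible $x$ and $r>0$, define
$$\|v\|_{x,r}^2=\frac{\|v\|^2}{r^2}+\sum_{i=1}^m\frac{\langle\nabla f^i(x),v\rangle^2}{\alpha^i(x)^2}.$$
The balls of this norm are our Dikin ellipsoids.

**Lemma 1.** If $\sqrt mMr^2\le\alpha(x)$ and $\|h\|_{x,r}\le1/8$, then $|\alpha^i(x+h)-\alpha^i(x)|\le\alpha^i(x)/7$ for all $i$. Moreover, $\|v\|_{x,r}\le2\|v\|_{x+h,r}$ for all $v$.

*Proof.* As long as the segment from $x$ towards $x+h$ stays in $D$, the margin $\alpha^i$ changes along it by at most $\alpha^i(x)/8+Mr^2/128\le\alpha^i(x)/7$. By continuity no margin reaches zero, so the bound holds on the whole segment.

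Replacing $\nabla f^i(x)$ by $\nabla f^i(x+h)$ changes the vector $(\langle\nabla f^i,v\rangle/\alpha^i(x))_i$ by at most $\sqrt mMr\|v\|/(8\alpha(x))\le\|v\|_{x,r}/8$. Updating the denominators loses at most a factor $7/8$. Hence $\|v\|_{x+h,r}\ge(7/8)^2\|v\|_{x,r}$. ∎

**Idea of our algorithm.** At margin $\eta^2$, a safe ball may have radius only of order $\eta^2$. The Dikin ellipsoid is that thin only along gradients of nearly active constraints. Gradient errors in those directions can be absorbed by changing the multipliers, so they do not matter for finding the point. The ellipsoid is unknown, but the measurements of one round determine the ellipsoid of the next. We sample in a small ball only once, to identify the multipliers.

### 3.2 Zero-th order model estimation

We use linear models ($s=2$, with $M_2=M$) or, under Assumption 3, quadratic models ($s=3$, with $M_3=dH$).

Fix a centre $x$, a symmetric matrix $A\succ0$, an accuracy $\epsilon$ and a confidence level $\delta'$. Let $F^i(z)$ denote a fresh measurement of $f^i(x+Az)$. Draw a uniformly random orthonormal basis $u_1,\dots,u_d$ and form
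$$F^i(0),\qquad\frac12\sum_{j=1}^d\big(F^i(u_j)-F^i(-u_j)\big)u_j.$$
If $s=3$, also form the symmetric matrix whose entries for $j\le k$ are
$$F^i\big(\tfrac{e_j+e_k}2\big)+F^i\big(-\tfrac{e_j+e_k}2\big)-F^i\big(\tfrac{e_j-e_k}2\big)-F^i\big(\tfrac{e_k-e_j}2\big),$$
where the $e_j$ are the coordinate vectors.

Average these quantities over $J=\lceil Cd\sigma^2\epsilon^{-2}\ln(4m/\delta')\rceil$ independent repetitions, with $C$ a large absolute constant. Let $q^i$ be the polynomial of degree at most $s-1$ whose value, gradient and (if $s=3$) Hessian at $0$ are these averages. The procedure takes $O(d^{s-1}J)$ measurements.

**Lemma 2.** Suppose $x+A\mathbb B\subset D$ and $M_s\|A\|^s\le\epsilon\le\sigma$. With probability at least $1-\delta'$, for every $i$ the function $q^i(z)-f^i(x+Az)$ and its derivatives up to order $s-1$ have norm at most $4\epsilon$ on $\mathbb B$.

Appendix A contains the proof. We call the models *accurate* when this conclusion holds.

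## 4 ALGORITHM

### 4.1 Safe ellipsoidal log barrier method

For $0<a\le\mu$, define a radius, a model accuracy and a unit of decrease by
$$\rho(a)=\min\left\{\Big(\frac\gamma{M_s}\Big)^{\frac1{s-1}},\ \Big(\frac a{2\sqrt mM}\Big)^{\frac12},\ \frac1{4\omega(a)}\right\},\qquad\epsilon(a)=\gamma\rho(a),\qquad\kappa(a)=m\,\omega(a)\epsilon(a).$$
They satisfy
$$\omega(a)\ge1,\qquad\kappa(a)=c\eta\,\omega(a)\rho(a)\le c\mu,\qquad\epsilon(a)\le ca/m.\tag{2}$$

**Algorithm 1 (E-LBM).** Start with $x=x_0$, $a=\mu$, $r=\min\{\rho(\mu),\eta/(\sqrt mL)\}$ and $Q=I/r^2$. In round $t=1,2,\dots$, write $\epsilon=\epsilon(a)$ and $\kappa=\kappa(a)$.

1. Set $A=Q^{-1/2}/16$. Build models $q^i$ with accuracy $\epsilon$ and $\delta'=\delta/(4t^2)$.
2. Set $\phi(z)=q^0(z)+\sum_{i\ge1}\psi(-q^i(z))$. Abort if $\phi$ is undefined somewhere on $\mathbb B$.
3. If $r<\rho(a)$, take $z=0$ (a *warm-up round*). Otherwise find $z\in\mathbb B$ satisfying one of the following:
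   - (D) $\phi(z)\le\phi(0)-100\kappa$;
   - (S) $\|\nabla\phi(z)\|\le300\kappa$ and $\nabla^2\phi(z)\succeq-300\kappa I$.
4. Set $x^+=x+Az$. For $i\ge1$ set $\hat\alpha^i=-q^i(z)$ and $\hat g^i=A^{-1}\nabla q^i(z)$. Let $\hat\alpha=\min_i\hat\alpha^i$ and $a^+=\min\{\mu,\hat\alpha\}$.
5. If the round is not a warm-up round and (D) fails, return $\hat x=x^+$.
6. Set $r^+=\min\{2r,\rho(a)\}$ in a warm-up round, and $r^+=\rho(a^+)$ otherwise. Continue with the state $(x^+,a^+,r^+,Q^+)$, where
$$Q^+=\frac I{(r^+)^2}+\sum_{i=1}^m\frac{\hat g^i(\hat g^i)^\top}{(\hat\alpha^i)^2}.$$

Step 3 needs no measurements and always has a solution. Indeed, a minimizer of $\phi(z)+100\kappa\|z\|^2$ on $\mathbb B$ satisfies (D) if it lies on the sphere, and (S) otherwise. For $s=2$ this is a convex problem. For $s=3$, an approximate second-order point reached by descent from $0$ suffices.

### 4.2 Recovering the multipliers

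Using the quantities of the last round, define
$$\hat\lambda^i=\omega(\hat\alpha^i),\qquad\theta=\frac{\hat\alpha}{\hat\alpha+b},\qquad\Lambda=\|\theta\hat\lambda\|_\infty=\frac\mu{\hat\alpha},\qquad\zeta=\frac{25000\,\kappa}\mu\le\frac1{400},$$
and the box $\mathcal K=\{\lambda:|\lambda^i-\theta\hat\lambda^i|\le\zeta\theta\hat\lambda^i\ \forall i\}$.

**Algorithm 2.**

1. Set $\nu=\min\{a^+/(2L),\gamma/M\}$.
2. Build linear models $q^i$ at $\hat x$ with $A=\nu I$, accuracy $\gamma\nu$ and $\delta'=\delta/2$. Set $G^i=\nabla q^i/\nu$.
3. Return a minimizer $\lambda$ of $\|G^0+\sum_i\lambda^iG^i\|$ over $\mathcal K$.

## 5 SAFETY AND CONVERGENCE

### 5.1 Safety of E-LBM

Consider the following property of the state: $x$ is strictly feasible, $r\le\rho(a)$, and
$$\frac12\le\frac a{\min\{\mu,\alpha(x)\}}\le2,\qquad\frac12\|v\|_{x,r}\le\sqrt{v^\top Qv}\le2\|v\|_{x,r}\quad\forall v.\tag{I}$$

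**Lemma 3.** The initial state satisfies (I). In a round that starts with (I), all measurements are strictly feasible and Lemma 2 applies. If the models of that round are accurate, the algorithm does not abort, $a/3\le a^+\le3a$, and the next state satisfies (I).

The proof is in Appendix B.

### 5.2 Convergence of E-LBM

In the next two lemmas, all models built by Algorithm 1 are assumed accurate. Let $\ell=3+\ln(3\bar\alpha/b)$, and let $\kappa_t$ be the value of $\kappa$ in round $t$.

**Lemma 4.** Every round has $a\ge b/(2m\ell)$. Moreover, $\sum_t\kappa_t\le\Delta+\tilde O(m\eta)$.

**Lemma 5.** At termination, every $\lambda\in\mathcal K$ satisfies $\lambda\ge0$, $\lambda^i\alpha^i(\hat x)\le\eta$ and $\Lambda/2\le\|\lambda\|_\infty\le2\Lambda$. Some $\lambda_*\in\mathcal K$ satisfies $\|\nabla\mathcal L(\hat x,\lambda_*)\|\le\eta(1+\Lambda)/4$.

These lemmas are proved in Appendices C and D. Appendix E combines them into our upper bound.

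**Theorem 1.** Let Assumptions 1 and 2 hold, and also Assumption 3 if $s=3$. With probability at least $1-\delta$, all measurements are strictly feasible and the following statements hold.

(a) Algorithm 1 returns an s-KKT point $\hat x$ using
$$N_1=\tilde O\left(d^s\sigma^2(\Delta+m\eta)\left[\frac{m^2}{\eta^3}\Big(\frac{mM_s}\eta\Big)^{\frac3{s-1}}+\frac{m^6(L+M)^2}{\eta^5}\right]\right)$$
measurements.

(b) Algorithm 2 returns $\lambda$ such that $(\hat x,\lambda)$ is an s-KKT pair, using
$$N_2=\tilde O\big(d^2\sigma^2m^4(L^4+M^2)/\eta^6\big)$$
further measurements.

In terms of $d$ and $\eta$, the choice $s=2$ gives the pair with $\tilde O(d^2/\eta^6)$ measurements and $\tilde O(\eta^{-2})$ rounds. The choice $s=3$ gives the point with $\tilde O(d^3/\eta^5+d^{9/2}/\eta^{9/2})$ measurements and $\tilde O(\sqrt d\,\eta^{-3/2})$ rounds.

For regular constraints the same algorithms give more. The extended MFCQ of Usmanova et al. (2024) requires constants $l,\rho_0>0$ such that every $x\in D$ admits a unit vector $v$ with $\langle\nabla f^i(x),v\rangle\ge l$ whenever $\alpha^i(x)\le\rho_0$.

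**Corollary 1.** Suppose that the extended MFCQ also holds and $\eta\le l/2$. Let constants depend on $m,L,M,H,l,\rho_0$. On the event of Theorem 1,
$$\|\lambda\|_\infty=O(1),\qquad\|\nabla\mathcal L(\hat x,\lambda)\|=O(\eta),\qquad N_2=\tilde O(d^2\sigma^2/\eta^4).$$
If $s=3$, then also $v^\top\nabla^2\mathcal L(\hat x,\lambda)v\ge-O(\sqrt{d\eta})$ for every unit vector $v$ orthogonal to all $\nabla f^i(\hat x)$ with $\alpha^i(\hat x)\le\eta^{1/4}$.

The algorithms need not know $l$ or $\rho_0$. The proof is in Appendix F.

### 5.3 Lower bounds

In the next two theorems, $L,M,H,\Delta$ are suitable absolute constants, $\eta$ is below an absolute constant, $\delta\le1/4$, and the noise is $\mathcal N(0,\sigma^2)$. Algorithms may be adaptive and randomized. The hard instances are $C^\infty$. Within distance one of the convex hull of $D$, their derivatives of each order $p\ge1$ are bounded by a constant that depends only on $p$.

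**Theorem 2.** Suppose an algorithm safely finds an s-KKT pair with $N$ measurements on every instance satisfying Assumptions 1–3 with $d=2$, $m=3$ and $\beta=1$. Then
$$N=\Omega\left(\frac{\sigma^2\ln(1/\delta)}{\eta^6}\right).$$

**Theorem 3.** Let $k=\lceil\log_2(1/\eta)\rceil$. Suppose an algorithm safely finds an s-KKT point with $N$ measurements on every instance satisfying Assumptions 1–3 with $d=k+2$, $m=2k+6$ and $\beta=\eta$. Then
$$N=\Omega\left(\frac{\sigma^2\ln(1/\delta)}{k^{10}\,\eta^5}\right).$$

In Theorem 2, the ratio of two multipliers must be learned to accuracy of order $\eta$ inside a corridor of width of order $\eta^2$. In Theorem 3, the algorithm must pass about $1/\eta$ corners, and checking that one corner is safe costs about $\eta^{-4}$ measurements. Both proofs are in Appendix G.

**Discussion.** Theorems 1 and 2 show that the task solved by s0-LBM has complexity $\tilde\Theta(\eta^{-6})$, and that more smoothness does not lower it. On the instances of Theorem 2 every solution has margin $O(\eta^2)$, so the expression in (1) is of order at least $\eta^{-11}$ there. Since $N_1$ is polynomial in $d$ and $m$, Theorems 1 and 3 give complexity $\tilde\Theta(\eta^{-5})$ for the point under Assumption 3.

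Now suppose that Assumptions 1 and 3 hold within distance one of $D$, and that measurements are allowed there. Algorithm 2 can then use $\nu=\gamma/M$, at cost $\tilde O(\eta^{-4})$, so the pair costs $\tilde O(\eta^{-5})$ in total. The instances of Theorem 2 belong to this class. Safety therefore costs a factor $\tilde\Omega(1/\eta)$ on it.

For the point without Assumption 3, our results place the exponent only between 5 and 6. We do not claim that the dependence on $d$ or $m$ is optimal. The numerical constants are chosen for the proofs and are too conservative for practice.

## 6 CONCLUSION

Measuring in estimated Dikin ellipsoids removes the need for a constraint qualification in safe non-convex black-box optimization. It gives the optimal exponent 6 for a scaled KKT pair and, with Lipschitz Hessians, the optimal exponent 5 for the point. The gap between the two is the cost of identifying multipliers from feasible measurements.

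## Appendix A. Proof of Lemma 2

Fix $i$ and put $\ell'=\ln(4m/\delta')$. Let $R(z)$ be the remainder of the Taylor expansion of $f^i(x+Az)$ of degree $s-1$ at $0$. On $\mathbb B$ we have $|R|\le\epsilon/2$ and $\|\nabla R\|\le\epsilon$. If $s=3$, we also have $|R|\le\epsilon/(6d)$ and $\|\nabla^2R\|\le\epsilon$.

The estimators are linear in the data and exact on the Taylor polynomial. It therefore suffices to bound the contributions of $R$ and of the noise. Each probabilistic bound below is taken with failure probability $\delta'/(4(m+1))$.

*Remainder.* It contributes nothing to the value, since $R(0)=0$. In one repetition, its contribution to the gradient has norm at most $\sqrt d\,\epsilon/2$. The mean of this contribution is $d\,\mathbb E[R(u)u]$, with $u$ uniform on the sphere. By the divergence theorem, as in Flaxman et al. (2005), this mean equals the average of $\nabla R$ over $\mathbb B$, so its norm is at most $\epsilon$.

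By the variance bound and the bounded differences inequality, the average of $J$ repetitions is within $O(\epsilon\sqrt{d\ell'/J})$ of the mean. This is at most $\epsilon/2$, because $J\ge Cd\ell'$.

For $s=3$, the remainder changes each Hessian entry by at most $2\epsilon/(3d)$, and hence the matrix by at most $2\epsilon/3$ in norm.

*Noise.* Condition on the bases. Let $w_0$, $w$ and $W$ be the noise contributions to the value, the gradient and the Hessian. For a fixed unit vector $v$, each of $w_0$, $\langle w,v\rangle$ and $v^\top Wv$ is $3\sigma/\sqrt J$-sub-Gaussian. A union bound over a $1/4$-net of the sphere with at most $9^d$ points gives
$$\max\{|w_0|,\|w\|,\|W\|\}=O\big(\sigma\sqrt{(d+\ell')/J}\big)\le\epsilon/3.$$

Thus the value, gradient and Hessian at $0$ have errors at most $\epsilon/3$, $2\epsilon$ and $\epsilon$, respectively. Adding the bounds on $R$ and its derivatives gives the claim on $\mathbb B$. ∎

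## Appendix B. Proof of Lemma 3

Initially $\alpha(x_0)\ge\eta>\mu$ and $mL^2/\eta^2\le r^{-2}$. Hence $v^\top Qv\le\|v\|_{x_0,r}^2\le2v^\top Qv$, and (I) holds.

Now assume (I). Then $\sqrt mMr^2\le a/2\le\alpha(x)$ and $\|Az\|_{x,r}\le\|z\|/8$. By Lemma 1, the set $x+A\mathbb B$ is strictly feasible and all margins on it are at least $3a/7$. Also $\|A\|\le r\le\rho(a)$, so $M_s\|A\|^s\le\epsilon\le\sigma$ and Lemma 2 applies.

Suppose the models are accurate. By (2), for all $z\in\mathbb B$ and $i\ge1$,
$$4\epsilon\le\frac{10c}m\,\alpha^i(x+Az),\qquad0.9\le\frac{-q^i(z)}{\alpha^i(x+Az)}\le1.1.\tag{3}$$
In particular,
$$\min\{-q^i(z),\ \alpha^i(x+Az)\}\ge a/3,\tag{4}$$
so the algorithm does not abort. Moreover, $a^+/\min\{\mu,\alpha(x^+)\}\in[0.9,1.1]$. Together with Lemma 1 and (I), this gives $a/3\le a^+\le3a$.

Warm-up rounds occur only at the start. In them $x=x_0$, and (3) gives $a^+=a=\mu$. Thus $r^+\le\rho(a^+)$ in every round. Also $r^+\le9r$, because $a^+\le3a$ implies $\rho(a^+)\le9\rho(a)$. By (I) and Lemma 1,
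$$\|A^{-1}v\|\le32\|v\|_{x,r}\le64\|v\|_{x^+,r}\le576\|v\|_{x^+,r^+}.\tag{5}$$
Accuracy of the model gradients gives
$$|\langle\hat g^i-\nabla f^i(x^+),v\rangle|\le4\epsilon\|A^{-1}v\|.\tag{6}$$
Combining (3), (5) and (6),
$$\Big(\sum_i\frac{\langle\hat g^i-\nabla f^i(x^+),v\rangle^2}{\alpha^i(x^+)^2}\Big)^{1/2}\le5760c\,\|v\|_{x^+,r^+}\le0.01\,\|v\|_{x^+,r^+}.$$
By the triangle inequality and (3), the ratio $\sqrt{v^\top Q^+v}/\|v\|_{x^+,r^+}$ lies in $[0.99/1.1,\ 1.01/0.9]$. So the next state satisfies (I). ∎

## Appendix C. Proof of Lemma 4

On $[a/3,\infty)$ we have $|\psi'|\le9\omega(a)$. By (4), for every $z\in\mathbb B$,
$$|\phi(z)-B(x+Az)|\le4\epsilon\big(1+9m\omega(a)\big)\le40\kappa.\tag{7}$$
A round satisfying (D) therefore has $B(x^+)\le B(x)-20\kappa$.

We show by induction that $\Psi(x)\le m\psi(b/3)$ at the start of every round. This holds at $x_0$, since $\alpha(x_0)\ge\eta\ge b$, and warm-up rounds do not move $x$. Consider a round satisfying (D).

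- If $a>b$, then (4) gives $\alpha^i(x^+)\ge b/3$ for all $i$, and the bound holds at $x^+$.
- If $a\le b$, then $\kappa=c\eta\,\omega(a)r\ge c\eta\mu r/b=Lr$. Since $|f^0(x^+)-f^0(x)|\le Lr$, we get $\Psi(x^+)\le\Psi(x)$.

Adding $m\mu\ln\bar\alpha$ to both sides of the bound gives
$$\mu\sum_i\Big(\ln\frac{\bar\alpha}{\alpha^i(x)}+\frac b{\alpha^i(x)}\Big)\le m\mu\ell.$$
Every term on the left is non-negative. Hence $\alpha(x)\ge b/(m\ell)$, and (I) gives $a\ge b/(2m\ell)$.

The same inequality shows that $\Psi(x_0)-\Psi(x)\le m\mu\ell$ for every strictly feasible $x$. So the rounds satisfying (D) contribute at most $\Delta+m\mu\ell$ to $\sum_t\kappa_t$. The remaining rounds are one final round and at most $\lceil\log_2(\sqrt mL/\eta)\rceil$ warm-up rounds. Each of them contributes at most $c\mu$, by (2). ∎

## Appendix D. Proof of Lemma 5

All true functions and derivatives are evaluated at $\hat x$. For $\lambda\in\mathcal K$, non-negativity and the bounds on $\|\lambda\|_\infty$ follow from $\zeta\le1/2$. By (3),
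$$\lambda^i\alpha^i\le4\theta\hat\lambda^i\hat\alpha^i=4\mu\theta(1+b/\hat\alpha^i)\le4\mu=\eta.$$

We have $\nabla\phi(z)=\nabla q^0(z)+\sum_i\hat\lambda^i\nabla q^i(z)$ and $\hat\lambda^i\le9\omega(a)$. Condition (S) and the computation in (7) give $\|A\nabla\mathcal L(\hat x,\hat\lambda)\|\le340\kappa$. By (5),
$$|\langle\nabla\mathcal L(\hat x,\hat\lambda),v\rangle|\le22000\,\kappa\,\|v\|_{\hat x,r}\quad\forall v.$$
The map $v\mapsto\big(v/r,(\langle\nabla f^i,v\rangle/\alpha^i)_i\big)$ embeds this norm isometrically in $\mathbb R^{d+m}$. By the Riesz representation theorem on its image, there are $p_0\in\mathbb R^d$ and $p_1,\dots,p_m\in\mathbb R$ such that
$$\nabla\mathcal L(\hat x,\hat\lambda)=\frac{p_0}r+\sum_i\frac{p_i}{\alpha^i}\nabla f^i,\qquad\|p_0\|^2+\sum_ip_i^2\le(22000\,\kappa)^2.$$

Define $\lambda_*^i=\theta(\hat\lambda^i-p_i/\alpha^i)$. By (3), $|p_i|/\alpha^i\le\zeta\mu/\hat\alpha^i\le\zeta\hat\lambda^i$, so $\lambda_*\in\mathcal K$. Furthermore,
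$$\nabla\mathcal L(\hat x,\lambda_*)=\theta p_0/r+(1-\theta)\nabla f^0.$$

In the last round, $\kappa/r=c\eta\,\omega(a)$. Since $a^+\le3a$, we have $\theta\omega(a)\le9\theta\omega(a^+)\le9\max\{2,\Lambda\}$. The first term therefore has norm at most $22000\cdot18\,c\eta(1+\Lambda)\le0.04\,\eta(1+\Lambda)$. The second has norm at most $Lb/\hat\alpha=c\eta\Lambda$. ∎

## Appendix E. Proof of Theorem 1

By Lemmas 2 and 3 and induction on the rounds, all models of Algorithm 1 are accurate with probability at least $1-\sum_t\delta/(4t^2)\ge1-\delta/2$. We work on this event. On it, all measurements of Algorithm 1 are strictly feasible.

*Rounds.* Since $\omega(a)\ge1$ and $\omega(a)\sqrt a\ge\sqrt\mu$,
$$\kappa_t\ge c\eta\min\Big\{(\gamma/M_s)^{1/(s-1)},\ \big(\mu/(2\sqrt mM)\big)^{1/2},\ 1/4\Big\}.$$
Lemma 4 now gives termination and the stated numbers of rounds. By Lemma 5, $(\hat x,\lambda_*)$ is an s-KKT pair.

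*Measurements of Algorithm 1.* A round costs $\tilde O(d^s\sigma^2/\epsilon^2)$ measurements, and
$$\frac1{\epsilon^2}=\kappa\cdot\frac{m^2}{c^3\eta^3}\cdot\frac1{\omega(a)\rho(a)^3}.$$
We bound the last factor for each of the three terms in $\rho(a)$. For the first we use $\omega(a)\ge1$. For the second we use $\omega(a)\ge\mu\sqrt b\,a^{-3/2}$, which follows from the AM–GM inequality. For the third, Lemma 4 gives $\omega(a)\le6m^2\ell^2L/(c\eta)$. Thus
$$\frac1{\omega(a)\rho(a)^3}\le\Big(\frac{M_s}\gamma\Big)^{\frac3{s-1}}+\frac{(2\sqrt mM)^{3/2}}{\mu\sqrt b}+64\,\omega(a)^2=\tilde O\left(\Big(\frac{mM_s}\eta\Big)^{\frac3{s-1}}+\frac{m^4(L+M)^2}{\eta^2}\right).$$
Summing over the rounds with Lemma 4 proves (a).

*Algorithm 2.* We have $L\nu\le a^+/2\le0.55\,\alpha(\hat x)$. By the continuity argument of Lemma 1, the sampling ball is strictly feasible. Also $M\nu^2\le\gamma\nu\le\sigma$. So Lemma 2 gives $\|G^i-\nabla f^i(\hat x)\|\le4\gamma$ for all $i$, with probability at least $1-\delta/2$.

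On $\mathcal K$, the estimated and true Lagrangian gradients then differ by at most $4\gamma(1+2m\Lambda)\le8c\eta(1+\Lambda)$. Comparing the returned $\lambda$ with $\lambda_*$ gives
$$\|\nabla\mathcal L(\hat x,\lambda)\|\le(1/4+16c)\,\eta(1+\Lambda)\le\eta(1+\|\lambda\|_\infty).$$
Lemma 5 supplies the other conditions. The cost is $\tilde O(d^2\sigma^2/(\gamma\nu)^2)$, and $a^+\ge b/(6m\ell)$. This proves (b). ∎

## Appendix F. Proof of Corollary 1

Let $\mathcal I=\{i:\alpha^i(\hat x)\le\rho_0\}$. Outside $\mathcal I$, complementarity gives $\lambda^i\le\eta/\rho_0$. Pairing $\nabla\mathcal L$ with the MFCQ direction gives
$$l\sum_{i\in\mathcal I}\lambda^i\le L+mL\eta/\rho_0+\eta(1+\|\lambda\|_\infty).$$
Since $\eta\le l/2$, it follows that $\|\lambda\|_\infty=O(1)$, and hence $\|\nabla\mathcal L\|=O(\eta)$. Also $\Lambda=O(1)$, so $a$, $a^+$ and $\nu$ are all $\Theta(\eta)$. This gives the bound on $N_2$.

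Now let $s=3$. In the last round,
$$r=\Theta(\sqrt{\eta/d}),\qquad\epsilon\le\kappa=\Theta(\eta r),\qquad\psi''(\hat\alpha^i)=O(\eta)/(\hat\alpha^i)^2.$$
For $v$ as in the statement, put $h=A^{-1}v$ and
$$P=\sum_i\frac{\langle\nabla f^i(\hat x),v\rangle^2}{\alpha^i(\hat x)^2}=O(\eta^{-1/2}).$$
The Hessian of the model barrier is
$$\nabla^2\phi=\nabla^2q^0+\sum_i\hat\lambda^i\nabla^2q^i+\sum_i\psi''(\hat\alpha^i)\nabla q^i(\nabla q^i)^\top.$$
Apply (S) in the direction $h$, and use the accuracy of the model Hessians together with (6). This gives
$$v^\top\nabla^2\mathcal L(\hat x,\hat\lambda)v\ge-340\kappa\|h\|^2-O\big(\eta P+\epsilon^2\|h\|^2/\eta\big).$$
By (5), $\|h\|^2=O(r^{-2}+P)$. Since $\epsilon^2/\eta\le\kappa\le\eta$, the right-hand side is at least $-O(\kappa/r^2+\eta P)=-O(\sqrt{d\eta})$.

Finally, $\|\lambda-\hat\lambda\|_\infty=O(\zeta+1-\theta)=O(\sqrt\eta)$, so the same bound holds with $\lambda$ in place of $\hat\lambda$. ∎

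## Appendix G. Proofs of the lower bounds

Symbols introduced in this appendix are local to it. Fix a non-decreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'\le2$. We halt the algorithm without output if it asks for more than $N$ measurements.

We use the standard change-of-measure argument; see, for example, Kaufmann et al. (2016). Suppose that two instances differ in one function, by $p(x)$. Stop the run just before its first measurement outside a given set. Suppose that an event determined by the stopped run, including its last request or its output, has probability at least $1-\delta$ in the first instance and at most $\delta$ in the second. The chain rule and the data processing inequality for relative entropy give
$$\frac1{2\sigma^2}\,\mathbb E\sum_jp(x_j)^2\ \ge\ (1-2\delta)\ln\frac{1-\delta}\delta\ \ge\ \frac14\ln\frac1\delta.\tag{8}$$
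Here the $x_j$ are the points measured in the stopped run, and the expectation is taken in the first instance.

### G.1 Proof of Theorem 2

*The instances.* Let $\eta\le10^{-4}$, $K=10^4$ and $\vartheta\in\{0,200\eta\}$. Write $x=(t,y)$ and define
$$w(t)=\chi(1-t)^2+K\eta^2(4-t),\qquad g(t)=1+\vartheta\chi(t-1),$$
$$f^0=-t,\qquad f^1=y-w(t),\qquad f^2=-g(t)\big(y+w(t)\big),\qquad f^3=-1-t.$$
Both instances have $D=\{-1\le t\le4,\ |y|\le w(t)\}$, and $x_0=(0,0)$ has margin at least 1. On $D$ they differ only in $f^2$ and only where $t\ge1$. The difference is at most $1200K\eta^3$.

*No pair solves both.* Let $(x,\lambda)$ be an s-KKT pair of either instance, and put $U=\max\{\lambda^1,\lambda^2\}$. We have $w'\le0$, $g'\ge0$ and $1\le g\le1.02$. The $t$-component of the stationarity condition therefore gives
$$1+\lambda^3\le3U|w'|+\eta(1+U+\lambda^3),$$
and so
$$\tfrac12(1+\lambda^3)\le U(3|w'|+\eta).\tag{9}$$
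As $|w'|\le5$, we get $1+\lambda^3\le32U$, and in particular $U>0$. The $y$-component then gives
$$|\lambda^1-g(t)\lambda^2|\le33\eta U.\tag{10}$$
Hence $\min\{\lambda^1,\lambda^2\}\ge U/2$. Adding the complementarity conditions for $f^1$ and $f^2$ gives $U\le2\eta/w(t)$.

Suppose $t\le3$. Then $w\ge K\eta^2$, and we always have $|w'|\le4\sqrt w+K\eta^2$. So (9) implies
$$\frac12\le\frac{2\eta}w\big(12\sqrt w+3K\eta^2+\eta\big)\le\frac{24}{\sqrt K}+6\eta+\frac2K<\frac12,$$
a contradiction. Therefore $t>3$ and $g(t)=1+\vartheta$.

If one pair solved both instances, (10) would give $200\eta\lambda^2\le66\eta U\le132\eta\lambda^2$. This is impossible, since $\lambda^2>0$.

*Conclusion.* Apply (8) with the set $D$ and the event that the run stays in $D$ and returns a pair that is correct for $\vartheta=0$. It gives $N(1200K\eta^3)^2\ge\frac12\sigma^2\ln(1/\delta)$. ∎

### G.2 Proof of Theorem 3

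*The base instance.* Let $\varepsilon=1000k^2\eta$, with $\eta$ so small that $\varepsilon\le1/10$ and $k\ge4$. Let $T=\lfloor1/\varepsilon\rfloor$ and $\tau_j=\min\{2^j\varepsilon,2\}$ for $j=1,\dots,k$. Write $x=(t,y,u_1,\dots,u_k)$, $S=\sin t$ and $C=\cos t$. The objective is
$$f^0=-2\varepsilon t-\frac1k\sum_ju_j.$$
The $2k+6$ constraint functions are
$$g_1=S^2-y^2+\varepsilon y,\qquad g_2=y^2-S^2-2\varepsilon y,\qquad g_3=-\varepsilon y,\qquad g_4=\varepsilon/2-y,$$
$$g_5=-t,\qquad g_6=t-(T+1)\pi,\qquad h_j=(y+\tau_j)u_j-\varepsilon SC,\qquad l_j=-1-u_j.$$
On $D$ we have
$$q:=\frac{y^2-S^2}{\varepsilon y}\in[1,2],\qquad\max\{\varepsilon,|S|\}\le y\le|S|+2\varepsilon\le1.2,\qquad-1\le u_j\le\varepsilon.\tag{11}$$
In the $(t,y)$-plane, $D$ is thus a thin strip along the curve $y=|\sin t|$, with corners at the multiples of $\pi$. The set $D$ is compact, and $f^0$ varies by at most 9 on it. We start at the point with $t=\pi/2$, $q=3/2$ and all $u_j=-1/2$. Its margin is at least $\varepsilon/2\ge\eta$.

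*Step 1: no s-KKT point has $t\le T\pi+1$.* Fix $x\in D$ with $t\le T\pi+1$. Define a direction $v=(1,\dot y,\dot u)$ by
$$\dot y=\frac{y\,\big(2SC+\varepsilon(3-2q)\big)}{y^2+S^2},\qquad\dot u_j=\begin{cases}U_j&\text{if }u_j>-1/2,\\1&\text{otherwise,}\end{cases}$$
where
$$U_j=\varepsilon\Big(\frac{\tau_j}{2(y+\tau_j)^2}-2-\frac1{18ky}\Big).$$
A dot denotes the derivative along $v$. By (11), $|\dot y|\le2$ and $|U_j|\le1$, so $\|v\|\le\sqrt{k+5}\le k$. We claim that every constraint function $f$ satisfies
$$\dot f\le\frac{8|f|}y-\frac\varepsilon{18k}.\tag{12}$$

Differentiating $\varepsilon q=y-S^2/y$ gives $\dot q=(3-2q)/y$. Since $g_1=\varepsilon y(1-q)$ and $g_2=\varepsilon y(q-2)$, for $i=1,2$ we obtain
$$\dot g_i=\frac{\dot y}y\,g_i+\frac{2|g_i|}y-\varepsilon\le\frac{4|g_i|}y-\varepsilon.$$

For the linear constraints, (12) follows from $y\le1.2$ and these bounds:

- $\dot g_3\le2\varepsilon$ and $|g_3|=\varepsilon y$;
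- $\dot g_4\le2$ and $|g_4|\ge y/2$;
- $\dot g_5=-1$;
- $\dot g_6=1$ and $|g_6|\ge2$;
- either $\dot l_j=-1$, or $\dot l_j\le1$ and $|l_j|\ge1/2$.

For the remaining constraints, write $h_j=(y+\tau_j)(u_j-\varepsilon\varphi_j)$ with $\varphi_j=SC/(y+\tau_j)\in[-1,1]$. Since $|S|\le y$, we have $SC\dot y\le y+\varepsilon/2$ and $S^2\le y$. Therefore
$$\dot\varphi_j=\frac{1-2S^2}{y+\tau_j}-\frac{SC\dot y}{(y+\tau_j)^2}\ge\frac{\tau_j}{2(y+\tau_j)^2}-2.$$
It follows that
$$\dot h_j=\frac{\dot y\,h_j}{y+\tau_j}+(y+\tau_j)(\dot u_j-\varepsilon\dot\varphi_j)\le\frac{2|h_j|}y-\frac\varepsilon{18k}+(y+\tau_j)(\dot u_j-U_j).$$
The last term vanishes unless $u_j\le-1/2$. In that case $|h_j|\ge0.4(y+\tau_j)$, so the term is at most $2(y+\tau_j)\le6|h_j|/y$. This proves (12).

Some $j$ has $\tau_j\in[y,2y]$, and for this $j$ we have $\tau_j/(2(y+\tau_j)^2)\ge1/(9y)$. Hence
$$-\dot f^0\ge2\varepsilon+\frac1k\sum_jU_j\ge\frac\varepsilon{18ky}>\frac{55k\eta}y.$$

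Suppose that $(x,\lambda)$ were an s-KKT pair. Note that $\eta\|v\|\le\varepsilon/(18k)$. Stationarity, (12) and complementarity would then give
$$-\dot f^0\le\eta\|v\|+\sum_{i=1}^m\lambda^i\big(\dot f^i+\eta\|v\|\big)\le\eta k+\frac{8m\eta}y\le\frac{30k\eta}y.$$
This contradiction completes Step 1.

*Step 2: any corner could be blocked.* For $n=1,\dots,T$, put $\vartheta=t-n\pi$. Instance $n$ is the base instance with $g_3$ replaced by $g_3+p_n$, where
$$p_n=\chi(\vartheta+1)(y+\sin\vartheta)^2+\chi(\vartheta-1)\ge0.$$
By (11), the following bounds hold on $D$:

- if $\vartheta\le-1$, then $p_n=0$;
- if $-1\le\vartheta\le0$, then $p_n\le(y-|S|)^2\le4\varepsilon^2$;
- if $0<\vartheta\le2$, then $p_n>y^2\ge\varepsilon y$;
- if $\vartheta\ge2$, then $p_n\ge1>\varepsilon y$.

So instance $n$ has the same initial margins as the base instance, and its feasible set lies in $D_n=D\cap\{t\le n\pi\}$.

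Consider the event that the algorithm requests or returns a point outside $D_n$. By Step 1, it has probability at least $1-\delta$ in the base instance. It has probability at most $\delta$ in instance $n$, where any such point is infeasible.

Let $N_n$ count the measurements with $t\in[n\pi-1,n\pi]$. Inequality (8), applied with the set $D_n$, gives
$$\mathbb EN_n\ge\frac{\sigma^2\ln(1/\delta)}{32\,\varepsilon^4}$$
in the base instance. The intervals $[n\pi-1,n\pi]$ are disjoint and $T\ge1/(2\varepsilon)$. Therefore
$$N\ge\sum_{n=1}^T\mathbb EN_n\ge\frac{\sigma^2\ln(1/\delta)}{64\,\varepsilon^5}=\Omega\left(\frac{\sigma^2\ln(1/\delta)}{k^{10}\eta^5}\right).\qquad∎$$
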